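# A short proof of the limit theorem for the high frequency cointegration test

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short proof of the main theorem of Clinet and Potiron (2021). That theorem identifies the limit of a residual based Dickey–Fuller statistic, computed from truncated and deflated high frequency returns, under no cointegration and under all local alternatives. Our argument rests on one bound for the total truncation error, convergence in measure of the deflator, and a pathwise treatment of the statistic. It needs weaker moment and rate conditions than the original. We make explicit a local ergodicity condition that the original proof uses, and show that the theorem is false without it.

**Keywords:** cointegration; deflation; Dickey–Fuller test; Itô-semimartingale; local alternatives; truncation

## 1 Introduction

Two prices can each behave like a random walk while some linear combination of them remains stable. Engle and Granger (1987) proposed to detect this by regressing one price on the other and testing the residuals for a unit root. Phillips and Ouliaris (1990) found the null limits of such tests at a fixed sampling gap.

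Clinet and Potiron (2021), henceforth CP, carried the procedure over to high frequency data with jumps and time-varying volatility. They discard large returns, as in Mancini (2009), and divide the others by a local volatility estimate, as in Beare (2018). Their main result, Theorem 4.2, gives the limit of the resulting Dickey–Fuller (DF) statistic. Its proof, the only one we know of, passes through eight lemmas (B.1–B.8) and a limit theorem for the regression coefficients. Numbering refers to the arXiv version of March 2021.

We shorten the proof in three ways.

1. We bound the truncation error once, summed over the whole sample. This controls all the local variance estimates simultaneously. It replaces the moment estimates for individual returns (their Lemma B.1) and the blocking argument (Lemma B.4).
2. We only ask the deflator to converge in measure. Moduli of continuity for the volatility and exceptional sets of indices (Lemmas B.2, B.3 and B.7) are then unnecessary. All the brackets follow from one approximation by step functions.
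3. We normalize the data first and treat the statistic as a function of a path and its realized covariance. No separate limit theory for the regression is needed.

Several ingredients are borrowed. The telescoping identity for the DF numerator is classical (see Phillips, 1987), and the triangular normalization is that of Phillips and Ouliaris (1990). The pathwise reading of the limit goes back to Föllmer (1981), and Kvist and Vera-Valdés (2026) use it for residual based tests. That all continuous increments eventually lie below the threshold is the basis of Mancini (2009); see Gloter et al. (2018) for related long span approximations. From CP we keep the use of the martingale central limit theorem and the discounting that turns the residual into a martingale. We use none of their results.

Two points in CP need correction. First, their ergodicity assumption is displayed in a weaker form than the one they use. With the displayed form alone the theorem is false, so we state the missing part separately. Second, the central limit assertion of their Theorem 3.6, on estimation under cointegration, fails as stated. We prove both claims. We also recover the consistency assertion of that theorem and the consistency of the test. None of these complements enters the main proof.

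Section 2 describes the model, Section 3 the estimator and the assumptions, and Section 4 the results. Section 5 concludes. The proofs are in the Appendix, where the main theorem occupies Sections A.1–A.3.

## 2 The framework

We work on a filtered probability space satisfying the usual conditions. Two prices are observed at times $t_i=i\Delta$, $0\le i\le n$, where $\Delta=T/n$. For a process $S$ on $[0,T]$, write $S_i=S_{t_i}$ and $\Delta S_i=S_i-S_{i-1}$.

The prices are $X=X^c+J^X$ and $Y=Y^c+J^Y$. For $S\in\{X,Y\}$, the jump part is $J^S_t=\int_{[0,t]\times E}\delta^S\,d\mu^S$. Here $\delta^S$ is predictable and $\mu^S$ is a Poisson random measure with compensator $dt\otimes\nu^S(dz)$. For some $r\in[0,1)$, with the convention $0^0=0$, we assume
$$\sup_{t\ge0}\mathbb E\int_E|\delta^S(t,z)|^r\,\nu^S(dz)<\infty.\tag{2.1}$$

The continuous parts are given by
$$X^c_t=X_0+\int_0^t m(s/T)\sigma^X_s\,dW^X_s,\qquad Z_t=\int_0^t m(s/T)\sigma^Z_s\,dW^Z_s,$$
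$$Y^c_i=c_0+\alpha_0X^c_i+\epsilon_i,\qquad \epsilon_i=\rho\,\epsilon_{i-1}+\Delta Z_i,\qquad\epsilon_0=0,$$
where $\rho\in[0,1]$ may depend on $n$. The processes $\sigma^X,\sigma^Z$ are adapted and càdlàg, and the Brownian motions $W^X,W^Z$ may be correlated. We denote by $\Sigma_t$ the spot covariance matrix of $(\int\sigma^XdW^X,\int\sigma^ZdW^Z)$.

The market volatility $m$, called $\sigma^M$ in CP, is a deterministic left-continuous function on $[0,1]$ with right limits. Its values and limits lie in $(0,\infty)$, so $m$ and $1/m$ are bounded.

A fixed $\rho<1$ means cointegration and $\rho=1$ means no cointegration. The local alternatives are $\rho=1-\beta/n$.

## 3 Estimation of the cointegrating relation

### 3.1 Construction of the estimator

Fix $a>0$, $\overline\omega\in(0,1/2)$ and $0<\gamma'<\gamma<1$. Set
$$h=a\Delta^{\overline\omega},\qquad k=\lfloor T^\gamma/\Delta\rfloor,\qquad l=\lfloor T^{\gamma'}/\Delta\rfloor,\qquad A_i=\{|\Delta X_i|\le h,\ |\Delta Y_i|\le h\}.$$
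The local variance estimate is
$$C_i=T^{-\gamma}\sum_{j=i-k}^{i-l-1}(\Delta X_j)^2\,\mathbf 1_{\{|\Delta X_j|\le h\}}\tag{3.1}$$
if $i>2k$ and the sum is positive. Otherwise $C_i=+\infty$. The truncated and deflated prices are
$$\widetilde S_i=S_0+\sum_{j\le i}C_j^{-1/2}\Delta S_j\mathbf 1_{A_j},\qquad S\in\{X,Y\}.$$
Let $\widehat\alpha$ and $\widehat c$ be the least squares slope and intercept of $\widetilde Y_i$ on $\widetilde X_i$, $1\le i\le n$.

### 3.2 Assumptions

**Assumption [A].** $n\to\infty$, $T\to\infty$ and $\Delta\to0$.

**Assumption [B].** For some $p_0\ge2$, $\sup_t\mathbb E|\Sigma_t|^{p_0}<\infty$. For some constant $\underline\sigma>0$, almost surely $\liminf_{t\to\infty}\sigma^X_t\ge\underline\sigma$. For some positive definite matrix $\Omega=(\omega_{ij})$,
$$\sup_{u\in[0,1]}\mathbb E\Big|\frac1T\int_{uT}^T\Sigma_t\,dt-(1-u)\Omega\Big|^2\to0.\tag{3.2}$$

We say that random functions of $u\in[0,1]$ converge *in measure* if they do so under $\mathbb P\otimes du$.

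**Assumption [B′].** $\;T^{-\gamma}\int_{(uT-T^\gamma)\vee0}^{uT}(\sigma^X_t)^2\,dt\to\omega_{11}$ in measure.

**Assumption [C].** $\;Th^{2(1-r)}\to0$ and $n\Delta^{p_0}h^{-2p_0}\to0$.

Note that [C] implies $Th^2\to0$ and $T\Delta\to0$.

**Remark 3.1.** CP display only (3.2). However, Step 2 of the proof of their Lemma B.3 applies it to windows of length $T^\gamma$ uniformly in their position, and that uniform bound implies [B′]. Thus [B′] is contained in their assumption as they use it. Proposition 4.3(i) shows that it cannot be dropped. It follows from [B] whenever the law of $\sigma^X$ is invariant under some positive time shift, as in stationary or periodic models, because each window can then be moved to within one period of the origin.

**Remark 3.2.** The other conditions follow from those of CP. They take $p_0\ge8$ and put $|\delta^S|^r\vee|\delta^S|^8$ in (2.1). They also require
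$$\frac1{4-r}<\overline\omega<\frac12-\frac3{2p_0}\qquad\text{and}\qquad T^{\eta}\Delta\to0,$$
with an exponent $\eta\ge1/(2\overline\omega(1-r))$. (For $r=0$ their exponent exceeds $1/(4\overline\omega-1)>1/(2\overline\omega)$.) This gives the first half of [C]. The second half follows from $n\Delta^{p_0(1-2\overline\omega)}\le n\Delta^3=T\Delta^2\to0$.

## 4 The residual based test

### 4.1 Construction of the test and limit theory

For $0\le i\le n$, let $e_i=\widetilde Y_i-\widehat c-\widehat\alpha\widetilde X_i$. With sums over $1\le i\le n$, the statistic of CP is
$$\Psi=\frac{\widehat\phi}{s_{\widehat\phi}},\qquad \widehat\phi=\frac{\sum e_{i-1}\Delta e_i}{\sum e_i^2},\qquad s_{\widehat\phi}^2=\frac{n^{-1}\sum(\Delta e_i-\widehat\phi e_{i-1})^2}{\sum e_{i-1}^2}.$$

Call a continuous path $V=(V_1,V_2)^\top$ on $[0,1]$ *nondegenerate* if no nonzero linear combination of its coordinates is constant. For such a path, put
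$$\overline V=\int_0^1V,\qquad H=V-\overline V,\qquad \kappa=\Big(\frac{\int_0^1H_1H_2}{\int_0^1H_1^2},\,-1\Big)^\top,\qquad Q=\kappa^\top H.\tag{4.1}$$

Let $W=(W_1,W_2)^\top$ be a standard Brownian motion. Set $r_\infty=\omega_{12}/\sqrt{\omega_{11}\omega_{22}}$, $\lambda=(r_\infty/\sqrt{1-r_\infty^2},\,1)^\top$ and
$$\xi(u)=W_2(u)-\beta\int_0^u\frac1{m(s)}\int_0^se^{-\beta(s-t)}m(t)\,\lambda^\top dW(t)\,ds.$$

**Theorem 4.1** (CP, Theorem 4.2). *Assume [A], [B], [B′] and [C]. Let $\rho=1-\beta/n$ with $\beta\ge0$, and define $\kappa$ and $Q$ from $V=(W_1,\xi)^\top$. Then*
$$\Psi\to^d\frac{\int_0^1Q\,dQ}{\sqrt{\kappa^\top\kappa\int_0^1Q^2}}.$$
*In particular, under no cointegration $V=W$, and the limit depends on no parameter of the model.*

Since $Q$ is not adapted, $\int_0^1Q\,dQ$ has its customary meaning $\kappa^\top\big(\int_0^1V\,dV^\top-\overline V\,V(1)^\top\big)\kappa$. The process $V-W$ is continuous and of finite variation, so the quadratic covariation of $V$ on $[0,1]$ is the identity $I_2$. It follows that $V$ is almost surely nondegenerate. By Itô's formula, the limit in the theorem equals
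$$F(V):=\frac{Q(1)^2-Q(0)^2-|\kappa|^2}{2|\kappa|\big(\int_0^1Q^2\big)^{1/2}}.\tag{4.2}$$

The same estimates give the consistency statements in Theorem 3.6 and Proposition 4.3 of CP.

**Proposition 4.2.** *Assume [A], [B], [B′] and [C], and let $\rho<1$ be fixed. Then $\widehat\alpha\to\alpha_0$, $T^{-1/2}(\widehat c-c_0)\to0$ and $\Psi\to-\infty$ in probability.*

### 4.2 Two counterexamples

Both parts of the next result concern models without jumps that satisfy every assumption as printed in CP.

**Proposition 4.3.**

*(i) There is such a model with $\rho=1$, violating [B′], in which the conclusion of Theorem 4.1 fails.*

*(ii) There is such a model with $\rho=0$, satisfying [B′], in which $\big(n(\widehat\alpha-\alpha_0),\,nT^{-1/2}(\widehat c-c_0)\big)$ is not tight for any $\gamma$. Hence the central limit assertion of Theorem 3.6 in CP fails.*

## 5 Final remarks

We have derived the limit of the DF statistic from two properties of the transformed prices: their path converges in law, and their realized covariance converges in probability. Jumps enter only through one first moment bound, and the deflator only through its boundedness and its limit in measure. We have not treated drifting prices, nor determined the correct limit law of the estimator under cointegration.

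## Appendix A: Proofs

### A.1 Notation

Constants $K$ do not depend on $n$ or $i$, and $|\cdot|$ is the Euclidean norm. The symbol $\Rightarrow$ denotes convergence in law of continuous processes on $[0,1]$ for the uniform topology. An array $U=(U_0,\dots,U_n)$ is identified with the polygonal line through the points $(i/n,U_i)$.

For an array in $\mathbb R^2$, let $[U]=\sum_i\Delta U_i\Delta U_i^\top$, and let $\Psi(U)$ be the statistic computed from $U_i$ in place of $(\widetilde X_i,\widetilde Y_i)^\top$. Translating $U$, or multiplying it by an invertible lower triangular matrix, only multiplies the residuals by a nonzero constant. These operations therefore leave $\Psi(U)$ unchanged.

Put $M=(X^c-X_0,Z)^\top$, so that $d\langle M\rangle_t=m(t/T)^2\Sigma_t\,dt$. Let $N=\int\vartheta\,dM$, with $\vartheta$ scalar, predictable and bounded by $K$. By [B] and the Burkholder–Davis–Gundy inequality,
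$$\mathbb E|\Delta N_i|^{p}\le K\Delta^{p/2},\qquad 2\le p\le2p_0.\tag{A.1}$$
The martingale differences $\Delta N_i\Delta N_i^\top-\Delta\langle N\rangle_i$ thus have second moments at most $K\Delta^2$. Doob's inequality gives
$$\mathbb E\max_{i\le n}\Big|\sum_{j\le i}\Delta N_j\Delta N_j^\top-\langle N\rangle_{t_i}\Big|^2\le KT\Delta\to0.\tag{A.2}$$

We use the martingale central limit theorem in the following form (Ethier and Kurtz, 1986, Theorem 7.1.4). Let $N^n$ be continuous local martingales in $\mathbb R^d$ and $N^\infty$ a continuous Gaussian martingale, all started at $0$. If $\langle N^n\rangle(u)\to\langle N^\infty\rangle(u)$ in probability for each $u$, then $N^n\Rightarrow N^\infty$.

### A.2 Estimates and preliminary lemmas

The first two lemmas hold for any sequence $\rho\in[0,1]$. We begin with the truncation. Let $d_i$ be the largest of the three errors
$$|\Delta X_i\mathbf 1_{A_i}-\Delta X^c_i|,\qquad|\Delta Y_i\mathbf 1_{A_i}-\Delta Y^c_i|,\qquad|\Delta X_i\mathbf 1_{\{|\Delta X_i|\le h\}}-\Delta X^c_i|.$$

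**Lemma A.1.** *We have $\max_i|\Delta M_i|=o_{\mathbb P}(h)$ and $\sum_id_i=o_{\mathbb P}(\sqrt T)$.*

*Proof.* By (A.1) and [C], $\mathbb E\max_i|\Delta M_i|^{2p_0}\le Kn\Delta^{p_0}=o(h^{2p_0})$, which gives the first claim. The recursion for $\epsilon$ yields $(1-\rho)|\epsilon_i|\le\max_j|\Delta Z_j|$, and hence $|\Delta\epsilon_i|\le2\max_j|\Delta Z_j|$. So, with probability tending to one, all $|\Delta X^c_i|$ and $|\Delta Y^c_i|$ are at most $h/2$.

Work on that event and let $\zeta_i=|\Delta J^X_i|+|\Delta J^Y_i|$. If a return is kept, its error is its jump part, which is at most $\zeta_i\wedge(3h/2)$. If it is discarded, its error is at most $h/2$, while $\zeta_i>h/2$. In both cases $d_i\le\frac32(\zeta_i\wedge h)$.

The function $x\mapsto x\wedge h$ on $[0,\infty)$ is subadditive and bounded by $h^{1-r}x^r$. By (2.1) and [C],
$$\mathbb E\sum_i(\zeta_i\wedge h)\le h^{1-r}\sum_{S\in\{X,Y\}}\mathbb E\int_{[0,T]\times E}|\delta^S|^r\,d\mu^S\le KTh^{1-r}=o(\sqrt T).\qquad\square$$

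Next we turn to the deflator. Let $v_i=(\omega_{11}/C_i)^{1/2}$, which is $\mathcal F_{t_{i-1}}$-measurable, and let $v^n(u)=v_{\lceil nu\rceil}$.

**Lemma A.2.** *There is a constant $\underline c>0$ such that $\mathbb P(\underline c\le C_i<\infty\text{ for all }2k<i\le n)\to1$. Moreover, $v^n\to1/m$ in measure.*

*Proof.* On the event of the previous proof, replacing the truncated squares by $(\Delta X^c_j)^2$ over the whole sample costs at most
$$2h\sum_jd_j=o_{\mathbb P}(h\sqrt T)=o_{\mathbb P}(1).$$
By (A.2), the right side of (3.1) therefore equals
$$T^{-\gamma}\int_{t_{i-k-1}}^{t_{i-l-1}}m(t/T)^2(\sigma^X_t)^2\,dt+o_{\mathbb P}(1),\qquad\text{uniformly in }i>2k.\tag{A.3}$$
These windows have length $(k-l)\Delta\sim T^\gamma$ and lie in $[t_k,\infty)$, where $t_k\to\infty$. The first claim follows from [B], with $\underline c=\frac12\underline\sigma^2\inf m^2$.

Now fix $u>0$ and take $i=\lceil nu\rceil$. The window lies to the left of $uT$, and differs from $[uT-T^\gamma,uT]$ by a set of length at most $T^{\gamma'}+2\Delta=o(T^\gamma)$. Since $m$ is left-continuous and $\mathbb E(\sigma^X_t)^2$ is bounded,
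$$C_{\lceil nu\rceil}=m(u)^2\,T^{-\gamma}\int_{uT-T^\gamma}^{uT}(\sigma^X_t)^2\,dt+o_{\mathbb P}(1).$$
Convergence in probability for each $u$ implies convergence in measure, so [B′] gives the second claim. $\square$

The next lemma computes all the brackets that we need.

**Lemma A.3.** *Let $f_n$ be uniformly bounded random functions converging in measure to a deterministic $f$. Then $\int_0^uf_n(s)\Sigma_{sT}\,ds\to\Omega\int_0^uf$ in $L^1(\mathbb P)$ for each $u\in[0,1]$.*

*Proof.* For a deterministic step function $g$, (3.2) gives $\int_0^ug(s)\Sigma_{sT}\,ds\to\Omega\int_0^ug$ in $L^1(\mathbb P)$. By the Cauchy–Schwarz inequality and bounded convergence,
$$\mathbb E\int_0^1|f_n-g|\,|\Sigma_{sT}|\,ds\le K\Big(\mathbb E\int_0^1|f_n-g|^2\Big)^{1/2}\to K\|f-g\|_{L^2}.$$
Now let $g$ tend to $f$ in $L^2[0,1]$. $\square$

The last lemma concerns the statistic alone.

**Lemma A.4.** *Let $U=U^n$ be random arrays with $U\Rightarrow V$ and $[U]\to I_2$ in probability. If $V$ is almost surely nondegenerate, then $\Psi(U)\to^dF(V)$.*

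*Proof.* Let $e_i$ be the regression residuals of $U$. Put
$$q=\sum(\Delta e_i)^2,\qquad b=\frac1n\sum e_i^2,\qquad b'=\frac1n\sum e_{i-1}^2,\qquad\psi=\sum e_{i-1}\Delta e_i.$$
Telescoping $e_i^2-e_{i-1}^2$, and substituting $\widehat\phi=\psi/(nb)$ in the definition of $\Psi$, we get
$$\psi=\frac{e_n^2-e_0^2-q}2,\qquad \Psi(U)=\frac{\psi\sqrt{b'}}{b}\Big(q-\frac{\psi^2}{nb}\Big(2-\frac{b'}b\Big)\Big)^{-1/2}.\tag{A.4}$$

By Skorokhod's representation theorem, we may assume that $(U,[U])\to(V,I_2)$ almost surely. Sample means and covariances of $U$ then converge to the corresponding integrals of $V$. We have $e_i=-\kappa_n^\top(U_i-n^{-1}\sum_jU_j)$, where $\kappa_n=(\text{slope},-1)^\top\to\kappa$. Hence $\max_i|e_i+Q(i/n)|\to0$.

It follows that $b,b'\to\int_0^1Q^2>0$. Also $q=\kappa_n^\top[U]\kappa_n\to|\kappa|^2$. Inserting these limits in (A.4) gives (4.2). $\square$

### A.3 Proof of Theorem 4.1

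**Step 1: reduction.** Replace $v_i$ by $v_i\wedge(\omega_{11}/\underline c)^{1/2}$. By Lemma A.2 this changes nothing, with probability tending to one. The weights are now bounded and predictable, and still $v^n\to1/m$ in measure. Define
$$U_i=T^{-1/2}\sum_{j\le i}v_j\begin{pmatrix}\Delta X_j\\ \Delta Y_j-\alpha_0\Delta X_j\end{pmatrix}\mathbf 1_{A_j},\qquad L=\begin{pmatrix}\sqrt{\omega_{11}}&0\\ r_\infty\sqrt{\omega_{22}}&\sqrt{\omega_{22}(1-r_\infty^2)}\end{pmatrix},$$
so that $LL^\top=\Omega$. By invariance, $\Psi=\Psi(L^{-1}U)$ with probability tending to one. In view of Lemma A.4, it suffices to prove
$$L^{-1}U\Rightarrow(W_1,\xi)^\top\qquad\text{and}\qquad[U]\to\Omega\ \text{ in probability}.\tag{A.5}$$
With $\iota=(0,1)^\top$, Lemma A.1 gives
$$\Delta U_i=T^{-1/2}v_i\big(\Delta M_i-(1-\rho)\epsilon_{i-1}\,\iota\big)+R_i,\qquad\sum_i|R_i|=o_{\mathbb P}(1).\tag{A.6}$$

**Step 2: the martingales.** For $n>\beta$, set
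$$N^n(u)=T^{-1/2}\int_0^{uT}v^n(t/T)\,dM_t,\qquad G^n(u)=T^{-1/2}\int_0^{uT}\rho^{-\lceil t/\Delta\rceil}\,dZ_t.$$
Each entry of the bracket of $(N^n,G^n)$ is an entry of $\int_0^uf_n(s)\Sigma_{sT}\,ds$, where $f_n$ is one of
$$(v^n)^2m^2,\qquad v^n\rho^{-\lceil ns\rceil}m^2,\qquad\rho^{-2\lceil ns\rceil}m^2.$$
These functions are uniformly bounded, and they converge in measure to $1$, $e^{\beta s}m$ and $e^{2\beta s}m^2$ respectively. By Lemma A.3 and the martingale central limit theorem,
$$(N^n,G^n)\Rightarrow(B,G),\qquad B=LW,\qquad G(u)=\int_0^ue^{\beta s}m(s)\,dB_2(s).$$
By tightness, $N^n$ and $G^n$ have suprema of order $O_{\mathbb P}(1)$, and their largest oscillations on intervals of length $1/n$ are $o_{\mathbb P}(1)$.

**Step 3: the path.** Solving the recursion gives $T^{-1/2}\epsilon_i=\rho^iG^n(i/n)$. Put $g^n(s)=v_i\rho^{i-1}G^n((i-1)/n)$ for $i=\lceil ns\rceil$. Summing (A.6), we obtain
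$$U_i=N^n(i/n)-\beta\iota\int_0^{i/n}g^n+\sum_{j\le i}R_j.$$
Step 2 and $\int_0^1|v^n-1/m|=o_{\mathbb P}(1)$ imply that $\int_0^1|g^n-e^{-\beta s}G^n/m|\,ds=o_{\mathbb P}(1)$. Thus $U$ is uniformly within $o_{\mathbb P}(1)$ of $N^n-\beta\iota\int_0^\cdot e^{-\beta s}G^n/m\,ds$. The latter is a continuous function of $(N^n,G^n)$, so
$$U\Rightarrow B-\beta\iota\int_0^\cdot\frac{e^{-\beta s}G(s)}{m(s)}\,ds.$$
Since $L^{-1}\iota=\iota/L_{22}$ and $B_2/L_{22}=\lambda^\top W$, this is the first half of (A.5).

**Step 4: the realized covariance.** By (A.2) and Step 2,
$$T^{-1}\sum_iv_i^2\Delta M_i\Delta M_i^\top=\langle N^n\rangle(1)+o_{\mathbb P}(1)\to\Omega\tag{A.7}$$
in probability. By (A.6),
$$\sum_i|\Delta U_i-T^{-1/2}v_i\Delta M_i|^2\le\frac{2\beta^2}n\sup|g^n|^2+2\Big(\sum_i|R_i|\Big)^2=o_{\mathbb P}(1).$$
The Cauchy–Schwarz inequality gives the second half of (A.5), and the theorem is proved. $\square$

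### A.4 Proofs of Propositions 4.2 and 4.3

*Proof of Proposition 4.2.* Keep the array $U$ and write $U_i=(x_i,y_i)^\top$. Relations (A.6), (A.7) and $N^n\Rightarrow B$ hold for every $\rho$. Hence $x\Rightarrow B_1$ and $\sum(\Delta x_i)^2=O_{\mathbb P}(1)$. Moreover, $\Delta y_i=T^{-1/2}v_i\Delta\epsilon_i+\iota^\top R_i$.

Each squared return enters and leaves the window (3.1) at most once. On the event in Lemma A.2 we therefore have
$$\sum_i|v_{i+1}-v_i|\le K+KT^{-\gamma}\sum_j(\Delta X_j)^2\mathbf 1_{\{|\Delta X_j|\le h\}}=O_{\mathbb P}(T^{1-\gamma}).$$
Also $\max|\epsilon_i|\le\max|\Delta Z_i|/(1-\rho)=o_{\mathbb P}(h)$. Summation by parts yields
$$\max|y_i|=o_{\mathbb P}(hT^{1/2-\gamma})+o_{\mathbb P}(1)=o_{\mathbb P}(1).$$

In the regression of $y$ on $x$, the slope, the intercept and the largest residual $\max|e_i|$ are thus all $o_{\mathbb P}(1)$. With probability tending to one, the slope is $\widehat\alpha-\alpha_0$ and the intercept is $(\omega_{11}/T)^{1/2}\big(\widehat c-c_0+(\widehat\alpha-\alpha_0)X_0\big)$. This proves the first two claims.

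For the third, use the notation of (A.4). In $\ell^2$ norm, $(\Delta e_i)$ is within $o_{\mathbb P}(1)$ of $(T^{-1/2}v_i\Delta\epsilon_i)$, and
$$\frac1T\sum v_i^2(\Delta\epsilon_i)^2\ge\frac1T\sum v_i^2(\Delta Z_i)^2-\frac{2(1-\rho)}T\sum v_i^2\epsilon_{i-1}\Delta Z_i.$$
By (A.1) and Minkowski's inequality, $\mathbb E\epsilon_i^4\le K\Delta^2$. So the last term is a martingale sum with variance $O(1/n)$, and (A.7) gives $q\ge\omega_{22}-o_{\mathbb P}(1)$.

Now $q\le2n(b+b')$ and $n(b-b')=e_n^2-e_0^2=o_{\mathbb P}(1)$, so $b'/b\to1$. With probability tending to one, $\psi\le-q/3$ and (A.4) gives $\Psi\le-\sqrt{qb'}/(3b)$. This tends to $-\infty$ because $b\to0$ in probability. $\square$

*Proof of Proposition 4.3(i).* Take no jumps, $m=1$, $\alpha_0=0$, $\rho=1$ and independent $W^X,W^Z$. Fix $\theta\in(0,1-\gamma)$ and $\tau\in(0,1)$. Choose $\Lambda>1$ with $(\Lambda+\Lambda^{-1})/2=\tau^{-2}$. Let $g(t)=1$ if $\lfloor t^\theta\rfloor$ is even and $g(t)=\Lambda$ otherwise. With $D=\bigcup_{j>1/\tau}[(j-1)!,\,\tau j!)$, define
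$$(\sigma^X_t)^2=g(t),\qquad(\sigma^Z_t)^2=\begin{cases}1+\Lambda-g(t),&t\in D,\\ g(t),&t\notin D.\end{cases}$$

The runs of $g$ have increasing lengths, which are $O(T^{1-\theta})$ on $[0,T]$. By the bound for alternating sums, for any function $\varphi$ on $\{1,\Lambda\}$,
$$\int_s^t\varphi(g)=(t-s)\frac{\varphi(1)+\varphi(\Lambda)}2+O(T^{1-\theta}),\qquad0\le s\le t\le T.\tag{A.8}$$
As $D\cap[0,T]$ consists of $O(\log T)$ intervals, [B] holds for every $p_0$, with $\Omega=\frac{1+\Lambda}2I_2$.

Let $T\to\infty$ through factorials, slowly enough for the rate conditions of CP. Then $\mathbf 1_D(uT)\to\mathbf 1_{[0,\tau]}(u)$ for almost every $u$. Neither (A.3) nor the lower bound on $C_i$ used [B′]. Only a fraction $O(T^{\theta+\gamma-1})$ of the windows contain a jump of $g$, so $v^n(u)^2-\omega_{11}/g(uT)\to0$ in measure. By (A.8),
$$\langle N^n\rangle(u)\to\omega_{11}\operatorname{diag}\Big(u,\int_0^u\chi\Big),\qquad\chi=\tau^{-2}\mathbf 1_{[0,\tau]}+\mathbf 1_{(\tau,1]}.$$
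Repeat Section A.3 with $\beta=0$, replacing $L$ by the square root of this matrix at $u=1$. We obtain
$$\Psi\to^dF(W_1,y),\qquad y=\Big(\int_0^1\chi\Big)^{-1/2}\int_0^\cdot\sqrt\chi\,dW_2.$$

Finally let $\tau\to0$. The quantity $\mathbb E(y(1)-y(u))^2$ is at most $1$ for all $u$, and at most $\tau$ for $u\ge\tau$. Hence $\|y-y(1)\|_{L^2}\to0$ in probability. By (4.1), $\kappa\to(0,-1)^\top$, $Q(1)\to0$ and $\int_0^1Q^2\to0$. Thus $F(W_1,y)\to-\infty$ in probability. For small $\tau$, its law differs from that of $F(W)$. $\square$

*Proof of Proposition 4.3(ii).* Let $X$ and $Z$ be independent standard Brownian motions, with no jumps and $\rho=\alpha_0=c_0=0$. The variables $Y_i=\epsilon_i=\Delta Z_i$ are independent $\mathcal N(0,\Delta)$. With probability tending to one nothing is truncated, and the normal equation for the intercept reads
$$nT^{-1/2}\widehat c+n\widehat\alpha\cdot\frac1{n\sqrt T}\sum_i\widetilde X_i=T^{-1/2}\sum_{j=2k+1}^n(n-j+1)C_j^{-1/2}(\epsilon_j-\epsilon_{j-1}).$$
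Given $X$, the right side is centered Gaussian. The term $\epsilon_{2k}$ alone contributes $(n-2k)^2/(nC_{2k+1})$ to its variance. This diverges in probability, since $C_{2k+1}\to1$ by (A.3). On the left, the factor multiplying $n\widehat\alpha$ is $O_{\mathbb P}(1)$, because $N^n\Rightarrow B$. Hence $(n\widehat\alpha,\,nT^{-1/2}\widehat c)$ is not tight. $\square$
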